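# Estimation Bounds for Smooth Neural Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the estimation bound of Fallahgoul, Franstianto and Lin for least squares regression with smooth multi-layer perceptrons (MLPs). The proof consists of one algebraic identity, one application of Markov's inequality, and a grid on the weights. The identity controls the in-sample error, the population error and the approximation error together. The bound is obtained at full strength, with explicit constants and at every confidence level. The same argument shows that the three limit theorems derived from the bound in the original paper are false as stated. Under an additional density condition, the gradient statistic still yields a consistent significance test.

**Keywords:** Neural Networks; Least Squares; Estimation Rate; Variable Significance Test

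**JEL classification:** C12; C14; C45.

## 1 Introduction

How much probability theory is needed to show that a fitted neural network is close to the true regression function? Fallahgoul, Franstianto and Lin (2023) (FFL) need such a guarantee in order to test which characteristics predict equity returns. Their Theorem 3.1.1 bounds the error of a least squares MLP, with high probability, in both the population norm and the in-sample norm. All their other theorems rest on it, and we take it as their main theorem.

We show that Markov's inequality is enough. Let $h$ be the difference between the fitted network and the best approximating network, and let $\varepsilon$ be the regression error. The difference of their losses contains the quadratic term $h^2$, which we split in half. One half completes a square with the approximation error, and that square measures the in-sample error. The other half joins the noise in the variable $h^2-4\varepsilon h$, whose mean measures the population error. A single lower-tail estimate for this variable therefore gives both conclusions.

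FFL also state three limit theorems, numbered 3.2.1–3.2.3. We do not prove these. They are false as stated, and we give a counterexample to all three.

### 1.1 Literature review

The paper relates to work on estimation bounds and to work on significance tests.

#### 1.1.1 Contribution to estimation bounds

FFL adapt the localization argument of Farrell et al. (2021). They use Bernstein's inequality, the concentration theorem of Bartlett et al. (2005), contraction, chaining, a covering bound of Anthony and Bartlett (2009), a critical radius, and an iteration over shells.

For bounded weights, the simplest earlier method we know is to discretize the class and apply Bernstein's inequality. It goes back to Barron (1991, 1994), which is the work closest to ours; see also Cucker and Smale (2002). Schmidt-Hieber (2020, Lemmas 4 and 5) and Ou and Bölcskei (2024) use discretization to bound the expected risk of deep networks. Li et al. (2026) use a related argument conditional on the design, and Jiao et al. (2026) survey the area.

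To reach FFL's full statement along this route, one bounds three random quantities: the excess loss over the net, the training loss of the approximating network, and the gap between the two norms. Our proof needs only one such estimate.

| Task | FFL | Net and Bernstein | This paper |
|---|---|---|---|
| Population error | Localization, chaining, shells | Bernstein on a net | Markov on a net |
| Loss of the approximant | Bernstein | A second tail bound | Identity (A.1) |
| In-sample error | A separate quadratic process | A third tail bound | Identity (A.1) |
| Size of the class | A cited covering theorem | Grid on the weights | Grid on the weights |

The individual devices are not ours. Comparing the training losses of the estimator and a fixed function is the usual basic inequality (van de Geer, 2000). Using a quadratic term to absorb the noise is the offset idea of Liang et al. (2015), and Kanade et al. (2022) include a population term in the offset. Summing exponential moments over a finite class is standard (Zhang, 2006; van Erven et al., 2015). The grid follows Barron and Schmidt-Hieber. Our contribution is to arrange these devices so that two of the three probabilistic estimates become unnecessary.

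#### 1.1.2 Contribution to significance testing

FFL model their limit theorems on Horel and Giesecke (2020) (HG). Condition 4 of HG's Theorem 1 assumes that the estimator nearly maximizes a *centered* empirical process. FFL do not impose this condition. Our counterexample addresses FFL's statements and does not contradict HG's conditional one.

To pass from functions to derivatives we use a classical interpolation argument, similar to Lemma 2 of Chen and Shen (1998). Wu and Li (2024) have already used second-derivative bounds for $\ell^1$-constrained networks to prove convergence of their gradients.

Section 2 describes the model, Section 3 states the results, and Section 4 concludes. Appendix A contains the entire proof of the main theorem. Appendices B and C concern only the significance test.

## 2 The setting

### 2.1 Regression model

We observe $n$ independent copies $(\boldsymbol X_i,Y_i)$ of a pair $(\boldsymbol X,Y)$, where $\boldsymbol X$ has law $P$ on $\mathbb X=[-1,1]^d$ and

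$$Y=f_\star(\boldsymbol X)+\varepsilon. \tag{1}$$

**Assumption 2.1.** *The function $f_\star$ is bounded and measurable, $|\varepsilon|\le1$, and $\mathbb E[\varepsilon\mid\boldsymbol X]=0$.*

This follows from FFL's Assumption 2.1 and their condition (2). We write $\mathbb E_n$ for the sample average, $\|g\|$ for the $L^2(P)$ norm, and $\rho_n(g)=(\mathbb E_n g^2)^{1/2}$ for the in-sample norm.

### 2.2 The hypotheses

Write $\partial_j=\partial/\partial x_j$ and $\mathcal T_j[f]=\|\partial_jf\|^2$. For differentiable $f_\star$, the significance of covariate $j$ is assessed by testing

$$\mathcal H_0:\mathcal T_j[f_\star]=0\qquad\text{against}\qquad\mathcal H_1:\mathcal T_j[f_\star]>0.$$

### 2.3 The networks

Consider MLPs with $L\ge1$ hidden layers, each of width $H=H_n\ge1$. Starting from $z_{0,k}=x_k$, node $j$ of layer $l$ computes

$$z_{l,j}=\psi\Big(\gamma_{l,j,0}+\sum_k\gamma_{l,j,k}\,z_{l-1,k}\Big).$$

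The single output node, in layer $L+1$, omits $\psi$. The number of parameters is

$$W=(d+1)H+(L-1)H(H+1)+H+1\le(d+3)LH^2. \tag{2}$$

Let $\mathcal D_n$ be a nonempty class of such networks. The main theorem needs only the following condition.

**Assumption 2.2.** *There are constants $A,b,\Lambda\ge1$ and $K\ge0$, independent of $n$, such that: (i) all parameters lie in $[-A,A]$; (ii) $|\psi|\le b$, and $\psi$ is $\Lambda$-Lipschitz on an interval containing all arguments at which members of $\mathcal D_n$ evaluate it; (iii) $\|f-f'\|_\infty\le K$ for all $f,f'\in\mathcal D_n$.*

FFL's class $\mathcal F_{DNN,H_n}$ is a special case. We read their weight constraint as including the biases, as does equation (11) of HG, with which their Remark 2.3.1 identifies it.

**Assumption 2.3.** *The activation $\psi:\mathbb R\to[-b,b]$ is smooth, with $b\ge1$. The class $\mathcal D_n$ consists of the networks in which the parameter vector of each node has $\ell^1$ norm at most $A=Mb\ge1$.*

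**Remark 2.3.1.** Under Assumption 2.3, every affine form computed in the network is bounded by $Ab$. Hence Assumption 2.2 holds with $K=2Ab$ and $\Lambda=\max\{1,\max_{|t|\le Ab}|\psi'(t)|\}$. The calculations in FFL's appendix correspond instead to an entrywise weight bound, a Lipschitz activation, and $|f-f_\star|\le2M$. That version also satisfies Assumption 2.2, with $K=4M$.

As in FFL, let

$$\hat f_n\in\operatorname*{arg\,min}_{f\in\mathcal D_n}\mathbb E_n(Y-f)^2,\qquad f_n\in\operatorname*{arg\,min}_{f\in\mathcal D_n}\|f-f_\star\|_\infty,\qquad\epsilon_n=\|f_n-f_\star\|_\infty. \tag{3}$$

Under Assumption 2.3 the minima exist by compactness. For other classes, see Remark 3.1.1.

## 3 Results for smooth MLPs

### 3.1 The estimation bound

Put $\kappa=K+4$, $Q_0=\lceil2\Lambda Ab\rceil(d+1)$ and $Q=Q_0H$.

**Theorem 3.1.1.** (Estimation bound in both norms) *Let Assumptions 2.1 and 2.2 hold. For every $n\ge1$ and $p>0$, with probability at least $1-e^{-p}$,*

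$$\max\big\{\|\hat f_n-f_\star\|,\ \rho_n(\hat f_n-f_\star)\big\}\le4\epsilon_n+2\kappa\sqrt{\frac{W\ln(nQ^{L+1})+p+1}{n}}. \tag{4}$$

*For $n\ge3$, the right-hand side is at most*

$$U_n:=C'\left(\sqrt{\frac{H^2L^2\ln(HLn)}{n}}+\sqrt{\frac{\ln\ln n+p}{n}}+\epsilon_n\right), \tag{5}$$

*where $C'=2\kappa\sqrt{2(d+3)(1+\ln Q_0)+1}$.*

The bound by $U_n$, which FFL denote $U(C',\epsilon_n)$, is their Theorem 3.1.1. They require $n$ to be large and restrict the growth of $p$. Neither restriction is needed here, and (4) shows that the term $\ln\ln n$ is unnecessary. Their smoothness and binary-tree conditions on $f_\star$ are also not needed for the bound.

**Remark 3.1.1.** Exact minimization is not required. The proof applies to any fixed $f_n\in\mathcal D_n$ with $\|f_n-f_\star\|_\infty\le\epsilon_n$, and to any $\hat f_n\in\mathcal D_n$ whose training loss is at most that of $f_n$.

### 3.2 Consequences for the test statistic

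In this subsection Assumption 2.3 holds and $L$ is fixed. We first recall FFL's proposed limit.

Fix $B,M_{11}>0$. Consider the functions $c_1f_\star+c_2v$, where $c_1,c_2\in\mathbb R$ and $v$ is a depth-$L$ network of any width that obeys the weight constraint. Let $\mathcal F$ consist of those with Sobolev $\mathbb H^{\lfloor d/2\rfloor+2,2}$ norm at most $B$ and $L^2(P)$ norm at most $M_{11}$. Let $h^{(max)}$ maximize over $\mathcal F$ the continuous centered Gaussian process $\mathbb G$ with covariance $4\sigma^2\mathbb E[f_1(\boldsymbol X)f_2(\boldsymbol X)]$, where $\sigma^2=\mathbb E\varepsilon^2$.

FFL's Theorems 3.2.1–3.2.3 assume that $H^2L^2\ln(HLn)$, $\ln\ln n+p$ and $\epsilon_n$ are $o(n)$. They assert that

$$\frac{\hat f_n-f_\star}{U_n}\xrightarrow{d}h^{(max)},\qquad\frac{\mathcal T_j[\hat f_n]}{U_n^2}\xrightarrow{d}\mathcal T_j[h^{(max)}],\qquad\frac{\rho_n^2(\partial_j\hat f_n)}{U_n^2}\xrightarrow{d}\mathcal T_j[h^{(max)}]. \tag{6}$$

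The first convergence is in $L^2(P)$, and the other two are under $\mathcal H_0$.

**Theorem 3.2.1.** (A counterexample to the limit laws) *Let $d=1$, let $X$ and $\varepsilon$ be independent and uniform on $[-1,1]$, and take $f_\star=0$, $\psi=\tanh$, $H=\lceil n^{2/5}\rceil$ and $p=\ln n$. For every choice of the constant $C'>0$ in (5), the three left-hand sides in (6) tend to zero in probability. However, $\mathcal T_1[h^{(max)}]>0$ with positive probability. Hence all three assertions in (6) fail.*

This example satisfies FFL's assumptions and growth conditions. It also satisfies their condition (10), which asks that $U_n\to0$ more slowly than $n^{-1/4}$. In their equation (9), FFL treat $\epsilon_n$ as a chosen tolerance, with $H$ of order $\epsilon_n^{-2}$. The conclusion is unchanged if the exact error $\epsilon_n=0$ in (5) is replaced by the matching tolerance $n^{-1/5}$, since this only increases $U_n$.

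**Remark 3.2.1.** The last paragraph of FFL's Appendix B.2 treats the rescaled estimator as a near-maximizer of the centered criterion. Least squares maximizes the uncentered criterion. In their normalization the two differ by $\sqrt n\,U_n\|h\|^2$, which diverges for each $h\ne0$.

The statistic can still be used with a conservative threshold. The next result adds a lower bound on the density, which FFL do not assume.

**Theorem 3.2.2.** (A consistent test) *Let Assumptions 2.1 and 2.3 hold, let $f_\star\in\mathcal C^2(\mathbb X)$, and let $P$ have a density bounded away from zero on $\mathbb X$. Suppose that $p\to\infty$ and $U_n\to0$. Choose $\tau_n\to0$ with $\tau_n/U_n^{4/(d+4)}\to\infty$, and reject $\mathcal H_0$ when $\rho_n^2(\partial_j\hat f_n)>\tau_n$. The rejection probability tends to zero under $\mathcal H_0$ and to one under $\mathcal H_1$.*

## 4 Conclusion

FFL's estimation bound follows from one identity and one exponential moment, summed over a grid of weights. The bound supports a consistent test of variable significance, but it does not give the limit laws in (6). We do not supply a replacement limit law, so exact asymptotic critical values for this statistic require further work.

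---

# Appendix

## A Proof of Theorem 3.1.1

Put $r=f_\star-f_n$, so that $|r|\le\epsilon_n$. For $f\in\mathcal D_n$, put

$$h=f-f_n,\qquad Z=h^2-4\varepsilon h,\qquad\Delta(f)=\tfrac12\|h\|^2-\mathbb E_nZ,$$

where functions are evaluated at $\boldsymbol X$. Write $\hat h=\hat f_n-f_n$.

### A.1 Step I: One Identity

Since $Y-f_n=\varepsilon+r$ and $Y-f=\varepsilon+r-h$,

$$2\big[(Y-f)^2-(Y-f_n)^2\big]=Z+(h-2r)^2-4r^2. \tag{A.1}$$

At $f=\hat f_n$, the left-hand side has nonpositive sample average. Therefore

$$\rho_n^2(\hat h-2r)+\tfrac12\|\hat h\|^2\le4\epsilon_n^2+\Delta(\hat f_n). \tag{A.2}$$

### A.2 Step II: One Exponential Moment

Fix $f\in\mathcal D_n$. Then $\mathbb EZ=\|h\|^2$ and $|Z|\le\kappa|h|\le\kappa^2$. Let $\lambda=1/(2\kappa^2)$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbb Ee^{-\lambda Z}\le1-\lambda\|h\|^2+\lambda^2\kappa^2\|h\|^2=1-\tfrac\lambda2\|h\|^2\le e^{-\lambda\|h\|^2/2}.$$

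By independence, $\mathbb Ee^{n\lambda\Delta(f)}\le1$.

Let $\mathcal S\subseteq\mathcal D_n$ be a nonrandom $\delta$-net for $\|\cdot\|_\infty$ with $N$ elements. By Markov's inequality, with probability at least $1-e^{-p}$,

$$\sum_{f\in\mathcal S}e^{n\lambda\Delta(f)}\le Ne^p.$$

On this event, $\Delta\le2\kappa^2(\ln N+p)/n$ throughout $\mathcal S$. Moving $f$ by at most $\delta$ within $\mathcal D_n$ changes $h^2$ by at most $2K\delta$, and so changes $\Delta$ by at most $(3K+4)\delta\le2\kappa^2\delta$. Hence

$$\Delta(\hat f_n)\le2\kappa^2s^2,\qquad\text{where } s=\sqrt{\frac{\ln N+p}{n}+\delta}.$$

By (A.2), both $\|\hat h\|$ and $\rho_n(\hat h-2r)$ are at most $\sqrt{8\epsilon_n^2+4\kappa^2s^2}\le3\epsilon_n+2\kappa s$. The error $\hat f_n-f_\star=\hat h-r$ is uniformly within $\epsilon_n$ of both $\hat h$ and $\hat h-2r$. Thus

$$\max\big\{\|\hat f_n-f_\star\|,\ \rho_n(\hat f_n-f_\star)\big\}\le4\epsilon_n+2\kappa\sqrt{\frac{\ln N+p}{n}+\delta}. \tag{A.3}$$

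### A.3 Step III: A Grid on the Weights

Let $m=nQ^{L+1}$ and cut $[-A,A]^W$ into $m^W$ cubes of side $2A/m$. Form $\mathcal S$ by choosing one admissible parameter vector from each cube that contains one.

Take two networks of $\mathcal D_n$ with parameters in the same cube. Let $\beta_l$ be the largest difference between corresponding nodes of layer $l$, over all inputs. A node has at most $(d+1)H$ parameters, each multiplying a quantity bounded by $b$. Hence $\beta_0=0$ and, for $1\le l\le L+1$,

$$\beta_l\le\Lambda(d+1)H\Big(A\beta_{l-1}+\frac{2Ab}{m}\Big)\le\frac Q2\,\beta_{l-1}+\frac Qm.$$

So $\beta_1\le Q/m$, and since $Q\ge2$, induction gives $\beta_l\le Q^l/m$. In particular $\beta_{L+1}\le1/n$. Taking $\delta=1/n$ and $N\le m^W$ in (A.3) proves (4).

For $n\ge3$ we have $\ln(HLn)\ge1$, so $\ln m\le2L(1+\ln Q_0)\ln(HLn)$. By (2),

$$W\ln m+1\le\big[2(d+3)(1+\ln Q_0)+1\big]H^2L^2\ln(HLn).$$

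Since $\sqrt{x+y}\le\sqrt x+\sqrt y$, $\ln\ln n>0$ and $C'\ge2\kappa\ge4$, the right-hand side of (4) is at most $U_n$. □

## B Proof of Theorem 3.2.1

### B.1 Bounds on Derivatives

**Lemma B.1.** *(a) Under Assumption 2.3 with $L$ fixed, all first and second partial derivatives of members of $\mathcal D_n$ are bounded by a constant independent of $H$.*

*(b) Let $P$ have density at least $c_0>0$ on $\mathbb X$. If $g\in\mathcal C^2(\mathbb X)$ has all first and second partial derivatives bounded by $S>0$, then*

$$\|\partial_jg\|_\infty^{d+4}\le128\,c_0^{-1}(2dS)^{d+2}\,\|g\|^2.$$

*Proof.* (a) Let $\Lambda_2\ge1$ bound $|\psi'|$ and $|\psi''|$ on $[-Ab,Ab]$. Let $u_l$ and $w_l$ be the suprema of the absolute first and second partial derivatives of the nodes in layer $l$. Then $u_0=1$ and $w_0=0$. The chain rule and the $\ell^1$ constraint give

$$u_l\le\Lambda_2Au_{l-1},\qquad w_l\le\Lambda_2\big(A^2u_{l-1}^2+Aw_{l-1}\big),\qquad1\le l\le L+1.$$

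Neither recursion involves $H$.

(b) Let $a=\|\partial_jg\|_\infty$, which we may assume positive, and put $t=a/(2dS)\le1/2$. Choose a cube $I\subseteq\mathbb X$ of side $t$ containing a point where $|\partial_jg|=a$. Throughout $I$, the derivative $\partial_jg$ is within $dSt=a/2$ of its value at that point.

On each length-$t$ segment of $I$ parallel to the $j$th axis, $g$ is therefore monotone with absolute slope at least $a/2$. So $|g|<at/8$ on at most half of the segment. Integrating over the segments gives $\|g\|^2\ge c_0(t^d/2)(at/8)^2$, which is the claim. □

### B.2 The Rescaled Statistics Vanish

In the example, members of $\mathcal D_n$ are bounded by $Ab$ and are $S$-Lipschitz, with $S$ independent of $n$ by Lemma B.1(a). We cover them as in Kolmogorov and Tikhomirov (1959).

Divide $[-1,1]$ into $J=\lceil8S/\delta\rceil$ equal intervals with endpoints $t_0,\dots,t_J$. Label each $f$ by the sequence of integers $\lfloor4f(t_i)/\delta\rfloor$. Consecutive entries differ by at most one, so there are at most $(8Ab/\delta+2)3^J$ labels. Two functions with the same label differ by at most $\delta/4$ at the endpoints, and hence by at most $\delta$ everywhere. Choosing one network per label gives a $\delta$-net with $\ln N=O(1/\delta)$, uniformly in $H$.

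Apply (A.3) with this net, $\delta=n^{-1/2}$, $p=\ln n$ and $\epsilon_n=0$. It gives $\|\hat f_n\|=O_P(n^{-1/4})$. Lemma B.1(b) with $d=1$ then gives

$$\max\big\{\mathcal T_1[\hat f_n],\ \rho_n^2(\partial_1\hat f_n)\big\}\le\|\partial_1\hat f_n\|_\infty^2=O_P(n^{-1/5}).$$

On the other hand, $U_n^2\ge C'^2n^{-1/5}\ln n$. All three left-hand sides in (6) therefore tend to zero in probability.

### B.3 The Proposed Limit Does Not Vanish

Let $v$ be the $L$-fold composition of $\tanh$. Both $v$ and the constant function $1$ are admissible networks. So $tv$ and the constant $t$ belong to $\mathcal F$ for some $t>0$.

Put $\xi=\mathbb G_t/t$. For each constant $c\in\mathcal F$ we have $|c|\le M_{11}$, and $\mathbb G_c-c\xi$ has variance zero. By continuity, almost surely $\mathbb G_c=c\xi\le M_{11}|\xi|$ for all such $c$ simultaneously.

Because $v$ is odd and nonzero, $\mathbb G_{tv}$ is a nondegenerate Gaussian variable independent of $\xi$. Hence $\mathbb G_{tv}>M_{11}|\xi|$ with positive probability. On that event no constant maximizes $\mathbb G$, so $h^{(max)}$ is a nonconstant smooth function. In particular, $\|h^{(max)}\|>0$ and $\mathcal T_1[h^{(max)}]>0$. □

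## C Proof of Theorem 3.2.2

By Lemma B.1(a), the first and second derivatives of $\hat f_n-f_\star$ are bounded uniformly in $n$. Theorem 3.1.1 and Lemma B.1(b) then give a constant $C''$ such that, with probability tending to one,

$$\|\partial_j\hat f_n-\partial_jf_\star\|_\infty^2\le C''U_n^{4/(d+4)}=o(\tau_n).$$

Under $\mathcal H_0$, the continuous function $\partial_jf_\star$ vanishes on $\mathbb X$, because the density is positive. So $\rho_n^2(\partial_j\hat f_n)\le\tau_n$ with probability tending to one.

Under $\mathcal H_1$, the same display and the law of large numbers give $\rho_n^2(\partial_j\hat f_n)\to\mathcal T_j[f_\star]>0$ in probability. Since $\tau_n\to0$, the test rejects with probability tending to one. □
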